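# Bayesian Calibrated Click-Through Auctions with Many Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A click-through auction ranks $n$ bidders by the product of their bid and a predicted click-through rate (CTR). The seller may design the predictions freely, provided they are calibrated. For bidders with independent random values, Chen, Li, Xu and Zuo (ICALP 2024) compute a nearly revenue-optimal design in time exponential in $n$. We remove this exponential dependence.

Suppose that the densities and second moments of the values are at most $L$ and that all CTRs are at least $\underline r$. Let $N=\lceil nL/(\epsilon\underline r)\rceil$. Our first result computes an exactly calibrated $(1-O(\epsilon))$-approximate scheme in time $N^{O(\epsilon^{-1}\log N)}$ times a polynomial in the size of the CTR prior. Our second result lowers the exponent to $O(\epsilon^{-1}\log\epsilon^{-1})$ for regular value distributions. This is a PTAS for any number of bidders when $L$ and $1/\underline r$ are polynomially bounded. Both results extend to priors available only through samples. Finally, unless $\mathsf P=\mathsf{NP}$, there is no FPTAS for a growing number of bidders, even with regular values and two CTR states.

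## 1 Introduction

An advertising platform usually knows more than its advertisers about how likely a user is to click. In a click-through auction it multiplies each bid by a CTR prediction, shows the ad with the highest product, and charges the winner her threshold bid per click. With a single slot, truthful bidding is dominant whatever the predictions are. The predictions still determine allocation and prices, so choosing them is a revenue maximization problem.

Bergemann, Dütting, Paes Leme and Zuo [2] introduced this problem for bidders with known values. They require *calibration*: conditioned on her own prediction, a bidder's expected CTR equals that prediction.

The closest work to ours is by Chen, Li, Xu and Zuo [4], who let the values be independent random variables. Their Theorem 3.1 gives a $(1-O(\epsilon))$-approximation in time $\mathrm{poly}(|\mathcal R|^n,(n/\epsilon)^n)$, where $\mathcal R$ is the set of possible CTRs. The constant in $O(\epsilon)$ depends on the smallest CTR and on bounds for the densities and moments of the values. The algorithm is polynomial only for a constant number of bidders.

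Their linear program has one variable for each pair of a CTR vector and a signal vector. To avoid listing these variables, one must be able to maximize revenue plus an arbitrary separable function of the signals. Two features make this difficult. Revenue is driven by a second-highest order statistic, and related selection problems for that statistic are hard to approximate [10]. Revenue also depends on who wins, through the ratio of her true CTR to her signal, and this ratio can be very large.

### 1.1 Results

Throughout, value densities and second moments are at most $L$, CTRs are at least $\underline r$, and $N=\lceil nL/(\epsilon\underline r)\rceil$. The CTRs may be arbitrarily correlated, and the value distributions may differ across bidders. We compute an exactly calibrated $(1-O(\epsilon))$-approximate scheme in time $N^{O(K)}$ times a polynomial in the size of the prior, with $K$ as follows. All hidden constants are absolute.

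| Further assumption on values | $K$ | Result |
|---|---|---|
| none | $\epsilon^{-1}\log N$ | Theorem 3.1 |
| supported in $[0,b]$ | $\epsilon^{-1}\log\frac{bL}{\epsilon\underline r}$ | Theorem 3.1 |
| regular, or only quasi-regular | $\epsilon^{-1}\log\epsilon^{-1}$ | Theorem 4.2 |

The first row improves the dependence on $n$ in [4] from exponential to quasi-polynomial. The second row is a PTAS when $b$, $L$ and $\underline r$ are treated as constants, as they are in [4]. In the third row the exponent depends on $\epsilon$ alone.

Corollary 3.6 replaces the explicit prior by sample access, which removes the factor $|\mathcal R|^n$ as well. Unlike [4], we need no lower bound on the marginal probabilities of the CTRs.

For fixed $n$, the algorithm of [4] is polynomial in $1/\epsilon$, while the bounds above are not. Theorem 4.3 shows that this cannot be avoided when $n$ grows, unless $\mathsf P=\mathsf{NP}$. Thus, for regular values and polynomially bounded $L$ and $1/\underline r$, the problem has a PTAS but, unless $\mathsf P=\mathsf{NP}$, no FPTAS.

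### 1.2 Additional Related Works

Du, Tang, Wang and Zhang [5] study calibrated signals with many bidders in a different model, where values are known and payment is per impression. Solving a large signaling or coupling program through a dual separation oracle is standard; see Dughmi and Xu [7] and Altschuler and Boix-Adserà [1]. Our treatment of sampled priors, which hides the real state among samples, is due to Dughmi and Xu [6]. Lemma 3.5 is a variant of the fact that expected calibration error bounds the distance to calibration [3].

Mehta, Nadav, Psomas and Rubinstein [10] and Segev and Singla [13] give approximation schemes for selecting random variables with a large expected maximum. For the second-highest value, [10] rules out constant approximations for general distributions under the planted clique hypothesis.

We take quasi-regularity from Feng and Jin [8], who trace it to Hartline and Roughgarden. Our reduction encodes a copositivity test in second-order behavior at a corner of the domain, an idea that goes back to Murty and Kabadi [12].

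## 2 Preliminaries

There are $n\ge2$ bidders with independent values $v_i\ge 0$, where $v_i\sim F_i$. Each $F_i$ has a density bounded by $L\ge1$, and $\mathbb E[v_i^2]\le L$. (The theorem of [4] is stated for atomless distributions with finite second moment, and the proof of its Lipschitz lemma uses a bound on the densities.) We assume that $F_i(x)$ can be evaluated to any inverse-polynomial precision in polynomial time.

The seller observes a CTR vector $r\in[\underline r,1]^n$, where $\underline r>0$. It is drawn from a finitely supported rational prior $\lambda$, independently of the values. We write $|\lambda|$ for the bit length of an explicit listing of $\lambda$.

**Calibrated Click-Through Auction.** A *scheme* is a joint distribution of $r\sim\lambda$ and a signal vector $s\in[\underline r,1]^n$, independent of the values. It is *calibrated* if $\mathbb E[r_i\mid s_i]=s_i$ for all $i$.

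Given $(r,s)$, define
$$X_i=s_iv_i,\qquad Y_i=\max_{j\ne i}X_j,\qquad a_i=r_i/s_i .$$
We call $X_i$ the *score* of bidder $i$ and denote its distribution function by $G_i$. Order statistics are written $X_{(1)}\ge X_{(2)}\ge\cdots$, and likewise for values. Ties have probability zero.

Bidder $i$ wins if $X_i>Y_i$, and then pays $Y_i/s_i$ per click. The revenue, averaged over clicks, is $Z=a_iY_i=a_iX_{(2)}$. Hence
$$\underline r X_{(2)}\le Z\le X_{(2)}/\underline r\qquad\text{and}\qquad Z\le v_{(1)}. \tag{1}$$

**The Seller's Problem.** Let $R(r,s)=\mathbb E_v[Z]$, and let $\mathrm{OPT}$ be the supremum of $\mathbb E[R(r,s)]$ over calibrated schemes. Fix $0<\epsilon\le1/4$ and $N=\lceil nL/(\epsilon\underline r)\rceil$.

Each value exceeds $1/(2L)$ with probability at least $1/2$, so
$$\mathbb E[v_{(2)}]\ge \frac1{8L},\qquad\text{while}\qquad \mathbb E[v_{(1)}^2]\le nL. \tag{2}$$
Full revelation, $s=r$, gives $\mathrm{OPT}\ge\underline r/(8L)$. An additive error of $O(1/N)$ is therefore $O(\epsilon)\,\mathrm{OPT}$.

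We write $\mathbb E[W;E]$ for $\mathbb E[W\mathbf 1_E]$. Let $\Lambda(t)=\sum_i(1-G_i(t))$. Markov's inequality, applied to $2^{-\#\{i:X_i\ge t\}}$, gives
$$\Pr[\text{at most }k\text{ scores are}\ge t]\le2^ke^{-\Lambda(t)/2}. \tag{3}$$

## 3 Click-Through Auctions in General Environments

Let $\Gamma$ be a known upper bound on $\mathbb E[v_{(1)}]/\mathbb E[v_{(2)}]$. By (2) we may assume $\Gamma\le8L\sqrt{nL}$, and also $\Gamma\le 8bL$ if the values lie in $[0,b]$.

**Theorem 3.1.** *Under the assumptions of Section 2, for any number of bidders, a calibrated scheme with revenue at least $(1-O(\epsilon))\mathrm{OPT}$ can be computed in time*
$$\mathrm{poly}(|\lambda|)\cdot N^{O\left(\epsilon^{-1}\log(\Gamma/(\epsilon\underline r))\right)} .$$

The proof cuts the score axis into a few intervals and counts revenue only when the runner-up is alone in her interval. We show that this part of the revenue can be optimized by dynamic programming, and that it is almost all of the revenue.

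### 3.1 Key Primitive: Isolating the Runner-Up

A finite set $T\subset(0,\infty)$ of *thresholds* divides $[0,\infty)$ into half-open *cells*. Let $\lfloor t\rfloor$ denote the left endpoint of the cell containing $t$.

An *upper collision* occurs if $X_{(1)}$ and $X_{(2)}$ share a cell. A *lower collision* occurs if $X_{(2)}$ and $X_{(3)}$ do. Define
$$R_T(r,s)=\mathbb E_v[Z;\text{no collision}],\qquad R^K(r,s)=\sup_{|T|\le K}R_T(r,s).$$
The thresholds in $R^K$ may depend on $(r,s)$.

**Proposition 3.2.** *There is a finitely supported calibrated scheme $(r,s^\circ)$ with $\mathbb E[R(r,s^\circ)]\ge\mathrm{OPT}-O(1/N)$ for which the following holds. For any integer $1\le K\le N^{O(1)}$, one can compute in time $\mathrm{poly}(|\lambda|)N^{O(K)}$ a calibrated scheme with revenue at least $\mathbb E[R^K(r,s^\circ)]-O(1/N)$.*

**Lemma 3.3.** *For some $K=O(\epsilon^{-1}\log(\Gamma/(\epsilon\underline r)))$, we have $R^K(r,s)\ge(1-O(\epsilon))R(r,s)$ for all $r,s\in[\underline r,1]^n$.*

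Theorem 3.1 is immediate from these two statements.

### 3.2 Construction of the Signaling Scheme

We use two elementary lemmas, proved in Appendix A. The first is a quantitative form of Lemma 3.2 of [4].

**Lemma 3.4.** *For all $r,s,s'\in[\underline r,1]^n$, we have $|R(r,s)-R(r,s')|\le N^3\|s-s'\|_\infty$.*

**Lemma 3.5.** *Let $(r,s)$ be a finitely supported scheme, and let $e_i=\sum_\sigma|\mathbb E[r_i-\sigma;\,s_i=\sigma]|$. There is a calibrated scheme $(r,s')$, coupled with it, such that $s'_i\in\{s_i,r_i\}$ and $\mathbb E|s_i'-s_i|=e_i$ for all $i$. In particular, the two revenues differ by at most $N^3\sum_ie_i$.*

**Proof of Proposition 3.2.**

**Step 1: Discretizing signals.** Take a calibrated scheme $(r,s)$ with revenue at least $\mathrm{OPT}-1/N$. Round each signal up to a multiple of $N^{-5}$, obtaining $(r,\bar s)$.

Calibration of $s$ gives $\mathbb E[r_i-\sigma;\bar s_i=\sigma]=\mathbb E[s_i-\sigma;\bar s_i=\sigma]$, so $\bar s$ has $e_i\le N^{-5}$. By Lemmas 3.4 and 3.5, we obtain a calibrated scheme $(r,s^\circ)$ at a total loss of $O(1/N)$. Its signal $s^\circ_i$ lies in the set $\Sigma_i$ consisting of the multiples of $N^{-5}$ in $[\underline r,1]$ and the possible CTRs of bidder $i$.

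**Step 2: Discretizing thresholds.** Let $\mathcal T$ be the family of sets of at most $K$ multiples of $1/(KN^4)$ in $(0,N^2]$. Then $|\mathcal T|=N^{O(K)}$.

Given any $T$ with $|T|\le K$, delete its thresholds above $N^2$ and round the others up. This affects collisions only if some score exceeds $N^2$ or lies between a threshold and its rounding. Scores have density at most $L/\underline r$, so together with (2) this event has probability at most $2N^{-3}$. By (1), (2) and Cauchy–Schwarz, it carries revenue at most $2/N$. Thus
$$\max_{T\in\mathcal T}R_T\ge R^K-2/N.$$

**Step 3: A dynamic program.** Fix $r$ and $T\in\mathcal T$. For each bounded cell $I=[t,t')$ and each bidder $l$, consider the following polynomial in formal variables $x,y$:
$$p_{l,I}=G_l(t)+x\,a_l\Pr[X_l\ge t']+y\,\mathbb E[X_l;X_l\in I].$$
It depends on $s$ only through $s_l$.

There is no collision exactly when, for some bounded cell, one score lies above it, one lies in it, and all others lie below it. By independence,
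$$R_T(r,s)=\sum_I\Big(\text{coefficient of }xy\text{ in }\prod_{l=1}^np_{l,I}\Big). \tag{4}$$

We compute modulo $x^2$ and $y^2$. Every product over a subset of bidders then has four coefficients, all in $[0,N^4]$.

Let $\Delta=1/(KN^{10})$. Replace each coefficient of $p_{l,I}$ by a nonnegative underestimate with error at most $\Delta$. For the coefficient of $y$, integration by parts and a Riemann sum suffice. Multiply the factors in the order $l=1,\dots,n$, rounding all coefficients down to multiples of $\Delta$ after each step. Let $\widetilde R_T(r,s)$ be the resulting value of (4).

One step introduces error at most $5N^4\Delta$ per coefficient, and the remaining exact factors amplify it by at most $4N^4$. Summing over steps and cells gives
$$R_T-O(1/N)\le\widetilde R_T\le R_T .$$

After each bidder, the state of this computation consists of at most $4K$ multiples of $\Delta$ in $[0,N^4]$. So there are $N^{O(K)}$ states, and the next state is determined by the current state and the next signal. For arbitrary rational functions $c_i:\Sigma_i\to\mathbb Q$, a longest-path computation in this layered graph therefore maximizes $\widetilde R_T(r,s)+\sum_ic_i(s_i)$ exactly over $s\in\prod_i\Sigma_i$.

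**Step 4: The linear program.** Put $\widehat R=\max_{T\in\mathcal T}\widetilde R_T$, so that $R^K-O(1/N)\le\widehat R\le R$. Over $\pi\ge0$, maximize $\sum_{r,s}\pi(r,s)\widehat R(r,s)$ subject to
$$\sum_s\pi(r,s)=\lambda(r)\quad\forall r,\qquad \sum_{(r,s):\,s_i=\sigma}\pi(r,s)(r_i-\sigma)=0\quad\forall i,\ \sigma\in\Sigma_i .$$
Its feasible points are calibrated schemes, and $(r,s^\circ)$ is one of them.

The dual has $\mathrm{poly}(|\lambda|,N)$ variables $z_r,\psi_{i,\sigma}$ and the constraints
$$z_r\ge\widehat R(r,s)+\sum_i\psi_{i,s_i}(r_i-s_i)\qquad\forall r,s .$$
Running Step 3 for every $r$ and every $T\in\mathcal T$ finds a most violated constraint exactly.

The ellipsoid method solves a rational linear program with polynomially many calls to an exact separation oracle. It also finds an optimal solution of its dual that is supported on the returned constraints [9, Chapter 6]. We thus obtain an optimal $\pi$ in the stated time. Its revenue is at least
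$$\mathbb E_\pi[\widehat R]\ge\mathbb E[\widehat R(r,s^\circ)]\ge\mathbb E[R^K(r,s^\circ)]-O(1/N).\qquad\square$$

### 3.3 Proof of Lemma 3.3

We first set up notation that is also used in Section 4. Fix $(r,s)$, and let
$$J_i(x)=\mathbb E[Y_i;Y_i<x],\quad \varphi_i(t)=a_it\Pr[X_i>t],\quad H_i=\prod_{l\ne i}G_l,\quad H_{ij}=\prod_{l\ne i,j}G_l .$$
Conditioning on the winner's score or on the runner-up's score, the revenue from bidder $i$ is
$$R_i=a_i\mathbb E[J_i(X_i)]=\mathbb E[\varphi_i(Y_i)]=\sum_{j\ne i}\mathbb E[\varphi_i(X_j)H_{ij}(X_j)].$$
Her revenue on upper collisions and on lower collisions is, respectively,
$$a_i\,\mathbb E\big[J_i(X_i)-J_i(\lfloor X_i\rfloor)\big], \tag{5}$$
$$\sum_{j\ne i}\mathbb E\big[\varphi_i(X_j)\big(H_{ij}(X_j)-H_{ij}(\lfloor X_j\rfloor)\big)\big]. \tag{6}$$

Let $\Phi$ be continuous, bounded and nondecreasing, with $\Phi(u)>0$. We say that $T$ *resolves* $\Phi$ on $[u,u')$ if it contains the finite endpoints of this interval and $\Phi(\lfloor t\rfloor)\ge(1-\epsilon)\Phi(t)$ throughout it. Placing thresholds at geometric levels of $\Phi$ achieves this with $O(1+\epsilon^{-1}\log(\Phi(u')/\Phi(u)))$ thresholds. Adding thresholds preserves the property and never creates a collision.

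Resolving all the functions $J_i$ and $H_{ij}$ separately would take too many thresholds. The proof shows that four functions are enough.

**Proof of Lemma 3.3.** Let $\gamma=\epsilon\underline r^2$ and $\mu=\mathbb E[X_{(2)}]$. Call an event $E$ *negligible* if $\mathbb E[X_{(2)};E]\le2\gamma\mu$. By (1), such an event carries revenue at most $2\epsilon R(r,s)$.

**Step 1: Upper collisions.** Define
$$B(x)=\mathbb E[X_{(1)};X_{(1)}<x],\qquad B_i(x)=\mathbb E[Y_i;X_{(1)}<x]=G_i(x)J_i(x),\qquad B_*=\min_iB_i .$$
Since $Y_i\ge X_{(2)}$, we have $B_*(x)\ge\mathbb E[X_{(2)};X_{(1)}<x]$. So there is $u$ with $B_*(u)=\gamma\mu$, and the event $X_{(1)}<u$ is negligible.

On $[u,\infty)$, both $B$ and $B_*$ take values in $[\gamma\mu,\Gamma\mu/\underline r]$. Resolve both on this interval.

Fix $i$ and $x\ge u$, and let $t=\lfloor x\rfloor$. There are two cases.

- If $B_i(x)=B_*(x)$, then $B_i(t)\ge B_*(t)\ge(1-\epsilon)B_i(x)$.
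- Otherwise $B_j(x)\le B_i(x)$ for some $j\ne i$. Since $Y_i+Y_j\ge X_{(1)}$, we get $B(x)\le2B_i(x)$. Hence $B_i(x)-B_i(t)\le B(x)-B(t)\le2\epsilon B_i(x)$.

In both cases,
$$J_i(t)\ge B_i(t)/G_i(x)\ge(1-2\epsilon)J_i(x).$$
By (5), upper collisions with $X_{(1)}\ge u$ carry revenue at most $2\epsilon R(r,s)$.

**Step 2: Lower collisions.** Choose $t_0$ with $\Pr[X_{(2)}<t_0]=\gamma$. Since $\mu\ge t_0/2$, the event $X_{(2)}<t_0$ is negligible.

Let bidder $o$ minimize $G_o(t_0)$. Then $H_i(t_0)\le H_o(t_0)$ for all $i$, so
$$\gamma=\prod_lG_l(t_0)+\sum_i(1-G_i(t_0))H_i(t_0)\le(1+\Lambda(t_0))H_o(t_0).$$
By (3), $1+\Lambda(t_0)\le2e^{\Lambda(t_0)/2}\le4/\gamma$. Thus $H_o(t_0)\ge\gamma^2/4$.

Choose $t_1$ with $G_o(t_1)=\gamma$. The event $X_o<X_{(2)}<t_1$ is also negligible. Indeed, it contributes at most $\gamma\,\mathbb E[\min(Y_o,t_1)]$ to $\mu$, while the event $X_o\ge t_1$ contributes at least $(1-\gamma)\,\mathbb E[\min(Y_o,t_1)]$.

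Resolve $H_o$ on $[t_0,\infty)$ and $G_o$ on $[t_1,\infty)$. Each factor of $H_o$ is nondecreasing, so every subproduct of $H_o$ is resolved as well.

Consider a winner $i$ and a runner-up $j$ with score $t$, outside the two negligible events. Then $t\ge t_0$, and either $o\in\{i,j\}$ or $t\ge t_1$. Hence $H_{ij}(\lfloor t\rfloor)\ge(1-2\epsilon)H_{ij}(t)$. By (6), the remaining lower collisions carry revenue at most $2\epsilon R(r,s)$.

The two steps use $O(\epsilon^{-1}\log(\Gamma/(\epsilon\underline r)))$ thresholds in total. $\square$

### 3.4 Priors Given by Samples

A prior such as a product distribution can have exponentially many states. It does not have to be listed.

**Corollary 3.6.** *Suppose $\lambda$ is available only through independent samples. Given the realized $r$, a randomized algorithm can output $s$ so that the induced scheme is exactly calibrated and has revenue at least $(1-O(\epsilon))\mathrm{OPT}$. Its running time is that of Theorem 3.1, with $|\lambda|$ replaced by the bit length of one CTR vector.*

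**Proof.** Draw $m-1$ samples, where $m=N^{15}$. Let $\hat\lambda$ be the empirical distribution of these samples together with $r$. Compute a scheme for $\hat\lambda$ by Theorem 3.1, and use it to draw a signal for $r$.

By exchangeability, $r$ has distribution $\hat\lambda$ conditional on $\hat\lambda$. So the output is calibrated conditional on $\hat\lambda$, and hence unconditionally. Its revenue is at least $(1-O(\epsilon))\mathbb E[\mathrm{OPT}(\hat\lambda)]$.

To bound this expectation, take $m$ independent copies of $(r,\bar s)$ from Step 1 of the proof of Proposition 3.2. Their empirical distribution is a scheme for the empirical prior, and its expected revenue is at least $\mathrm{OPT}-O(1/N)$. Bounding each sampling error by its standard deviation, its calibration errors satisfy
$$\mathbb E[e_i]\le N^{-5}+\sum_\sigma\sqrt{\Pr[\bar s_i=\sigma]/m}\le N^{-5}+\sqrt{N^5/m}=2N^{-5}.$$
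Lemma 3.5 now gives $\mathbb E[\mathrm{OPT}(\hat\lambda)]\ge\mathrm{OPT}-O(1/N)$. $\square$

## 4 Click-Through Auctions in Regular Environments

**Definition 4.1.** A distribution $F$ with positive density $f$ on an interval is *regular* if $x-(1-F(x))/f(x)$ is nondecreasing there. A distribution is *quasi-regular* if $x(1-F(x))/F(x)$ is nonincreasing on $(0,\infty)$, where the ratio is $+\infty$ when $F(x)=0$.

Every regular distribution is quasi-regular, and the maximum of independent quasi-regular variables is quasi-regular [8, Section 3]. Scaling preserves the property. So if the values are quasi-regular, then so is every $X_i$ and every $Y_i$.

**Theorem 4.2.** *Under the assumptions of Section 2, suppose that every $F_i$ is quasi-regular. For any number of bidders, a calibrated scheme with revenue at least $(1-O(\epsilon))\mathrm{OPT}$ can be computed in time*
$$\mathrm{poly}(|\lambda|)\cdot N^{O(\epsilon^{-1}\log\epsilon^{-1})}.$$
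*Corollary 3.6 then holds with this exponent as well.*

**Theorem 4.3.** *Unless $\mathsf P=\mathsf{NP}$, no algorithm outputs a calibrated scheme with revenue at least $(1-\epsilon)\mathrm{OPT}$ in time $\mathrm{poly}(|\lambda|,N)$. This holds even if all $F_i$ are regular, $\underline r=1/2$, and $\lambda$ has two states.*

### 4.1 Key Primitive: Moving Signals Toward the Truth

Lemma 3.3 charged the loss at $(r,s)$ to $R(r,s)$. We now charge it to the larger quantity
$$M(r,s)=\max_{0\le\tau\le1}R\big(r,(1-\tau)s+\tau r\big).$$
Moving signals toward the truth breaks calibration. However, half of the probability mass is enough to restore it.

**Lemma 4.4.** *Every finitely supported calibrated scheme satisfies $\mathbb E[M(r,s)]\le2\,\mathrm{OPT}$.*

**Proof.** Take two copies of the distribution of outcomes $\omega=(r,s)$, each with weight $1/2$. In the first copy, send the signal vector attaining $M(r,s)$. We choose the signals in the second copy so that the mixture is calibrated. This can be done separately for each bidder, drawing the bidders' signals independently given $\omega$.

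Fix a bidder $i$ and a signal $\sigma$. The outcomes with $s_i=\sigma$ have mean CTR $\sigma$. Their mass therefore decomposes into outcomes with $r_i=\sigma$ and *balanced pairs*. A balanced pair consists of mass $m^+$ of an outcome with CTR $h>\sigma$ and mass $m^-$ of an outcome with CTR $l<\sigma$, where
$$m^+(h-\sigma)=m^-(\sigma-l).$$

In the first copy, these two outcomes receive signals $\sigma^+\in[\sigma,h]$ and $\sigma^-\in[l,\sigma]$. In the second copy:

- send $\sigma^+$ on mass $m^+(h-\sigma^+)/(\sigma^+-l)\le m^-$ of the low outcome;
- send $\sigma^-$ on mass $m^-(\sigma^--l)/(h-\sigma^-)\le m^+$ of the high outcome;
- send the true CTR on all remaining mass.

Each pair now contributes zero to every calibration constraint. Outcomes with $r_i=\sigma$ receive the true CTR in both copies. The mixture is thus calibrated, and its revenue is at least $\mathbb E[M]/2$. $\square$

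### 4.2 Proof of Theorem 4.2

**Lemma 4.5.** *If every $F_i$ is quasi-regular, then for some $K=O(\epsilon^{-1}\log\epsilon^{-1})$ and all $r,s\in[\underline r,1]^n$,*
$$R^K(r,s)\ge R(r,s)-O(\epsilon)M(r,s).$$

**Proof of Theorem 4.2.** Lemmas 4.4 and 4.5 give $\mathbb E[R^K(r,s^\circ)]\ge\mathbb E[R(r,s^\circ)]-O(\epsilon)\mathrm{OPT}$. Now apply Proposition 3.2. The proof of Corollary 3.6 is unchanged. $\square$

To prove Lemma 4.5 we need three facts, verified in Appendix B.1. Let $X$ be quasi-regular with continuous distribution function $G$, and let $x>0$ and $c\ge1$.

- **(Q1)** If $G(x)>0$, then $cx\Pr[X>cx]\le x\Pr[X>x]/G(x)$.
- **(Q2)** If $G(x)=1/2$, then $\Pr[X>cx]\le1/c$ and $\Pr[X<x/c]\le1/c$.
- **(Q3)** $\mathbb E[X;X<x]\ge xG(x)(1-G(x))/4$.

**Proof of Lemma 4.5.** Fix $(r,s)$ and write $M=M(r,s)$.

**Step 1: Making collisions unlikely.** Choose $\eta=\Theta(\epsilon/\log\epsilon^{-1})$ such that $1/\eta\ge4$ is an integer. Put thresholds at the quantiles of order $\eta,2\eta,\dots,1-\eta$ of each of $X_{(1)},X_{(2)},X_{(3)}$.

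Let $t^*$ be the $\eta$-quantile of $X_{(3)}$. By (3), $\Lambda(t^*)\le2\ln(4/\eta)$. If $n=2$, omit $X_{(3)}$ and take $t^*=0$.

Fix a bidder $j$ and a cell. The two highest scores other than $X_j$ are among the top three. So the probability that one of them lies in the cell is at most $3\eta$, and this event is independent of $X_j$. Summing over possible runners-up with score at least $t^*$ gives
$$\Pr[\text{collision}]\le\eta+3\eta\Lambda(t^*)=O(\epsilon).$$

**Step 2: All bidders but one.** Choose $\theta$ so that the probabilities $q_i=\Pr[r_iv_i>\theta]$ sum to $3/2$.

The number $C$ of bidders with $r_iv_i>\theta$ satisfies $\mathbb E[(C-1)^+]\ge1/2$ and $\mathbb E[(C-1)^2]\le7/4$. Cauchy–Schwarz gives $\Pr[C\ge2]\ge1/7$. Hence
$$\theta\le7R(r,r)\le7M.$$

Call a bidder $\ell$ with the largest $q_\ell$ the *leader*. For $i\ne\ell$ we have $q_i\le3/4$. Writing $W_i=r_iv_i=a_iX_i$, fact (Q1) gives
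$$p\Pr[W_i>p]\le4\theta q_i\qquad\text{for all }p\ge\theta. \tag{7}$$

By Step 1, collisions with $Z\le\theta$ carry total revenue $O(\epsilon)\theta$. Now consider collisions in which a fixed bidder $i\neq\ell$ wins and $Z=a_iY_i>\theta$.

Let $z$ be a median of $a_iY_i$. Let $E_i$ be the event that $a_iY_i\notin[\eta z,z/\eta]$ or that the two highest scores other than $X_i$ share a cell. The latter forces a collision, so $\Pr[E_i]=O(\epsilon)$ by Step 1 and (Q2). Since $E_i$ depends only on the other bidders' values, (7) bounds the revenue under consideration on $E_i$ by $O(\epsilon)\theta q_i$.

Outside $E_i$, the collision must be an upper collision. With $p_0=\max(\theta,\eta z)$, we then have $W_i>p_0$ and $Z\le\min(W_i,p_0/\eta^2)$. Given $X_i$, the score $Y_i$ falls in the same cell with probability at most $2\eta$. By (7), the revenue is at most
$$2\eta\Big(p_0\Pr[W_i>p_0]+\int_{p_0}^{p_0/\eta^2}\Pr[W_i>p]\,dp\Big)\le8\eta\theta q_i\big(1+2\ln\eta^{-1}\big)=O(\epsilon)\theta q_i .$$

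Summing over $i\ne\ell$, collisions won by non-leaders carry revenue $O(\epsilon)\theta=O(\epsilon)M$.

**Step 3: A benchmark for the leader.** From now on, drop the index $\ell$ from $X,Y,a,J,H,\varphi$. Let $y$ be a median of $Y$, and let $\beta=\max_{t\le y}\varphi(t)$. We claim that $\beta\le16M$.

Write $\beta=r_\ell\,p\Pr[v_\ell>p]$ with $p\le y/s_\ell$. Let $\alpha(\tau)$ be the probability that the leader's threshold price is below $p$ under the signals $(1-\tau)s+\tau r$. The function $\alpha$ is continuous, and $\alpha(0)\le1/2$.

- Suppose $\alpha(\tau)=1/2$ for some $\tau$. Applying (Q3) to the threshold price shows that the leader yields at least $r_\ell\Pr[v_\ell>p]\cdot p/16=\beta/16$ at that $\tau$.
- Otherwise $\alpha(1)<1/2$. Under full revelation, two scores are then at least $r_\ell p$ with probability at least $\Pr[v_\ell>p]/2$. So $R(r,r)\ge\beta/2$.

This proves the claim.

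**Step 4: Thresholds for the leader.** Let $x_0$ be the larger of $y$ and a median of $X$. Choose $u$ with $H(u)=\epsilon$, and let $u'=x_0/\epsilon$. We bound the leader's revenue separately on three ranges of $Y$.

*The range $Y<u$.* Her revenue here is at most $\epsilon\beta$.

*The range $Y\ge u'$.* By (Q3),
$$J(x_0)\ge x_0\Pr[Y>x_0]/8. \tag{8}$$
Hence $R_\ell\ge aJ(x_0)\Pr[X>x_0]\ge\varphi(x_0)\Pr[Y>x_0]/8$. By (Q1), $\Pr[Y\ge u']\le2\epsilon\Pr[Y>x_0]$, and $\varphi(t)\le2\varphi(x_0)$ for $t\ge x_0$. So her revenue here is at most $32\epsilon R_\ell$.

*The range $Y\in[u,u')$.* Resolve $H$ on $[u,u')$. This resolves every subproduct $H_{\ell j}$, so lower collisions carry at most $\epsilon R_\ell$ by (6). In an upper collision, $X$ also lies in $[u,u')$. There are two cases.

- Suppose $x_0=y$. Fact (Q2) gives $u\ge\epsilon y$, and then (Q3) gives $J(u)\ge\epsilon^2y/8$. Also $J(u')\le y/\epsilon$. Resolve $J$ on $[u,u')$.
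- Suppose $x_0$ is a median of $X$. Then $R_\ell\ge aJ(x_0)/2$. Choose $u''$ with $J(u'')=\epsilon J(x_0)$. The leader's revenue on $X<u''$ is at most $2\epsilon R_\ell$. By (8), $J(u')\le J(x_0)+u'\Pr[Y>x_0]\le(1+8/\epsilon)J(x_0)$. Resolve $J$ on $[u'',u')$.

In either case, (5) bounds the revenue on these upper collisions by $3\epsilon R_\ell$.

Each function resolved in this step varies by a factor $\epsilon^{-O(1)}$, so we added $O(\epsilon^{-1}\log\epsilon^{-1})$ thresholds. Collisions won by the leader carry revenue $O(\epsilon)(\beta+R_\ell)=O(\epsilon)M$. $\square$

### 4.3 Proof of Theorem 4.3

We reduce from Independent Set. The instance has one bidder for each of the $n$ vertices, and two further bidders called *anchors*.

The anchors have constant CTR $1/2$. All vertex bidders have CTR $(1+\zeta)/2$, where $\zeta=w$ with probability $p=1/(16n^2)$ and $\zeta=0$ otherwise. The number $w\in(0,1]$ is chosen below. A calibrated scheme sends $1/2$ to the anchors and $(1+y_i)/2$ to vertex $i$, where $y_i\in[0,w]$ and $\mathbb E[\zeta\mid y_i]=y_i$.

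Double all signals, which changes neither allocation nor prices. Let $S(y)$ be the resulting expected second-highest score, and let $P_i(y)=\mathbb E[Y_i;X_i>Y_i]/(1+y_i)$. Then
$$2R=S(y)+\sum_{i=1}^n(\zeta-y_i)P_i(y). \tag{9}$$
Define a symmetric matrix $A$ by
$$y^\top Ay=\tfrac12y^\top\nabla^2S(0)y+\sum_{i\ne j}\partial_jP_i(0)\,(y_j^2-y_iy_j). \tag{10}$$

The next lemma, proved in Appendix B.2, says that regular distributions can approximate any such matrix up to scale.

**Lemma 4.6.** *Let $D$ be a symmetric rational $n\times n$ matrix with entries in $[-1,1]$. In polynomial time one can construct regular distributions for the $n+2$ bidders, with $L=n^{O(1)}$, and a number $\rho\ge n^{-O(1)}$, such that:*

1. *$|A_{ij}-\rho D_{ij}|\le\rho/(8n^2)$ for all $i,j$;*
2. *on $[0,1]^n$, the derivatives of $S$ up to order three, and of each $P_i$ up to order two, are bounded by $n^{O(1)}$.*

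**Proof of Theorem 4.3.** Take a graph with adjacency matrix $A_G$ and an integer $2\le k\le n$. Apply Lemma 4.6 to
$$D=\frac{\mathbf 1\mathbf 1^\top}{k-1/2}-I-A_G .$$

In (9), expand $S$ to second order and each $P_i$ to first order. The remainder is at most $n^{O(1)}w\|y\|_1^2$. Calibration gives $\mathbb E[y_i]=\mathbb E[\zeta]=pw$ and $\mathbb E[\zeta y_j]=\mathbb E[y_j^2]$. So the expanded terms have expectation $c_0+\mathbb E[y^\top Ay]$, where
$$c_0=S(0)+pw\sum_i\partial_iS(0)$$
does not depend on the scheme. For a sufficiently small inverse-polynomial $w$, every calibrated scheme therefore satisfies
$$\big|\,2\,\mathbb E[R]-c_0-\rho\,\mathbb E[y^\top Dy]\,\big|\le\frac{\rho}{4n^2}\,\mathbb E\|y\|_1^2 . \tag{11}$$

*Suppose there is no independent set of size $k$.* The Motzkin–Straus theorem [11] gives $y^\top(I+A_G)y\ge\|y\|_1^2/\alpha(G)$ for all $y\ge0$, where $\alpha(G)$ is the independence number. Since $\alpha(G)\le k-1$, we get $y^\top Dy\le-\|y\|_1^2/(2n^2)$. By (11), $2\,\mathrm{OPT}\le c_0$.

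*Suppose $U$ is an independent set of size $k$.* Then $\mathbf 1_U^\top D\mathbf 1_U=k/(2k-1)\ge1/2$. Reveal $\zeta$ to the bidders in $U$ and nothing to the others. Now $\mathbb E[y_iy_j]$ equals $pw^2$ if $i,j\in U$, and $p^2w^2$ otherwise. By (11),
$$2\,\mathrm{OPT}\ge c_0+\rho pw^2\big(\tfrac14-2n^2p\big)=c_0+\rho pw^2/8 .$$

The gap is inverse-polynomial, while $\mathrm{OPT}\le n^{O(1)}$ by (1) and (2). Both $c_0$ and the revenue of an explicit scheme can be computed to inverse-polynomial precision by one-dimensional integration. Running the assumed algorithm with a sufficiently small inverse-polynomial $\epsilon$ would thus decide Independent Set in polynomial time. $\square$

## 5 Conclusions and Open Problems

For polynomially bounded $L$ and $1/\underline r$, Bayesian calibrated click-through auctions admit a quasi-polynomial-time approximation scheme for any number of bidders. For regular values they admit a PTAS, and no FPTAS unless $\mathsf P=\mathsf{NP}$.

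Two questions remain open. The first is whether quasi-polynomial time is necessary for irregular distributions. The second is whether, for regular values, the running time can depend polynomially on $\log L$ and $\log(1/\underline r)$, and whether point masses can be allowed.

## A Missing Proofs in Section 3

**Proof of Lemma 3.4.** We have $R(r,s)=\sum_ir_i\mathbb E[p_i(1-F_i(p_i))]$, where $p_i=\max_{j\ne i}v_js_j/s_i\le v_{(1)}/\underline r$.

The derivative of $p(1-F_i(p))$ has absolute value at most $1+Lp$. Replacing $s$ by $s'$ changes $p_i$ by at most $2v_{(1)}\|s-s'\|_\infty/\underline r^2$. By (2), the Lipschitz constant is at most
$$n\,\mathbb E\Big[\Big(1+\frac{Lv_{(1)}}{\underline r}\Big)\frac{2v_{(1)}}{\underline r^2}\Big]\le\frac{4n^2L^2}{\underline r^3}\le N^3.\qquad\square$$

**Proof of Lemma 3.5.** Fix $i$ and $\sigma$. Let $e^+=\mathbb E[(r_i-\sigma)^+;s_i=\sigma]$ and $e^-=\mathbb E[(\sigma-r_i)^+;s_i=\sigma]$.

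If $e^+>e^-$, then on the event $\{s_i=\sigma<r_i\}$, replace the signal by $r_i$ with probability $1-e^-/e^+$. Proceed symmetrically if $e^->e^+$.

The mass that keeps the signal $\sigma$ is now balanced. Mass that receives its true CTR contributes zero to every calibration constraint. The expected displacement is $|e^+-e^-|$, and summing over $\sigma$ gives $e_i$. The revenue bound follows from Lemma 3.4. $\square$

## B Missing Proofs in Section 4

### B.1 Proof of (Q1)–(Q3)

Fact (Q1) follows from the definition and $G(cx)\le1$. It implies the first half of (Q2). For the second half, the definition gives $(x/c)/G(x/c)\ge x$.

For (Q3), let $p=G(x)$. The definition gives $G(x/2)\le p/(2-p)$. So $X\in[x/2,x)$ with probability at least $p-p/(2-p)\ge p(1-p)/2$. $\square$

### B.2 Proof of Lemma 4.6

We use small parameters $\delta$ and $\eta$, chosen in that order.

**Step 1: A base tail.** Define
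$$Q(x)=\frac{16}{x}-1\quad(0<x\le15),\qquad \frac1{Q(x)}=15+16\sum_{k=1}^4(x-15)^k\quad(x>15).$$
The second formula is the Taylor polynomial of $x/(16-x)$ at $15$. So $1/Q$ is $C^4$, vanishes at $0$, and has positive first and second derivatives.

It follows that $tQ(t)$ is decreasing. Hence $g(t)=-tQ'(t)$ satisfies $g\ge Q$. On $(0,15]$ we have $g=16/t$.

**Step 2: The anchors.** Their values are uniform on $[5,6]$ and on $[4c/5,c]$, where $0<c\le5$. Let $d_k(t)$ be the probability that exactly $k$ anchors exceed $t$.

Then $d_0$ is the distribution function of the first anchor, and $d_0+d_1$ is that of the second. Both $d_0$ and $d_1$ vanish below $4c/5$. On $(c,5)$ we have $d_0=0$ and $d_1=1$. Set
$$\kappa(c)=\int_0^\infty\big[(3d_0-d_1)g^2-2d_0Qg\big]\,dt .$$

Since $g=16/t$ on the support of $d_1$, we have $\kappa(c)=C_0-C_1/c$ for absolute constants $C_0$ and $C_1>0$. Since $g\ge Q$,
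$$\kappa(5)\ge\int_6^{15}g^2-\int_4^6g^2=256\big(\tfrac1{10}-\tfrac1{12}\big)>0 .$$
So $\kappa$ has a root $c^*\in(0,5)$, which is an absolute constant. By numerical integration, find a rational $c$ within $\eta$ of $c^*$. Then $\kappa(c)=O(\eta)$.

**Step 3: The vertex bidders.** Inside a fixed closed subinterval of $(c^*,5)$, give each pair $i<j$ an interval $[\alpha,\alpha']$ of length $\Theta(n^{-2})$, with these intervals disjoint. Let
$$\chi_{ij}(x)=\big((x-\alpha)(\alpha'-x)\big)_+^5,\qquad \nu_{ij}=\int t^2\chi_{ij}'(t)^2\,dt\ge n^{-O(1)} .$$
Put
$$b_i=\sum_{j>i}\chi_{ij}-\sum_{j<i}\frac{D_{ij}}{\nu_{ji}}\chi_{ji},\qquad\text{so that}\qquad\int t^2b_i'b_j'\,dt=-D_{ij}\quad(i\ne j).$$

Let $h$ be the multiple of $((x-5)(7-x))_+^5$ with $\int_5^6t^2h'\,dt=2$. For numbers $\mu_i=O(n\eta)$ chosen in Step 6, define
$$Q_i=Q+\delta b_i+\mu_ih,\qquad\Pr[v_i>x]=\min\{1,\eta Q_i(x)\}.$$

Choose $\delta\ge n^{-O(1)}$ so that each $\delta b_i$ has $C^4$ norm below a small absolute constant. Then set $\eta=\delta^2/(Cn^4)$ for a large absolute constant $C$.

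The perturbations are small and supported in a fixed compact subset of $(0,\infty)$. So $1/Q_i$ still has positive first and second derivatives. On the support of $F_i$, the virtual value has derivative
$$\frac{(1-F_i)^3}{f_i^2}\Big(\frac1{1-F_i}\Big)''>0,$$
so $F_i$ is regular. Its density is $O(1/\eta)$ and its second moment is $O(1)$.

**Step 4: Derivatives.** Let $q_i(t)=\eta Q_i(t/(1+y_i))$. This equals $\Pr[X_i>t]$ for $t\ge4c/5$ and $y\in[0,1]^n$. Let $\Pi_i=\prod_{l\ne i}(1-q_l)$, where products range over vertex bidders. Then
$$S=\int_0^\infty\Big[1-(d_0+d_1)\prod_l(1-q_l)-d_0\sum_iq_i\Pi_i\Big]dt,$$
$$(1+y_i)P_i=\int tq_i\;d(d_0\Pi_i)=-\int(tq_i)'\,d_0\Pi_i\,dt .$$

For $t\ge4c/5$, the $y$-derivatives of $q_i$ up to order three, and of $(tq_i)'$ up to order two, are $O(\eta(1+t)^{-4})$. Differentiating under the integral proves item 2.

At $y=0$, writing $g_i=-tQ_i'$, we have $\partial_iq_i=\eta g_i$ and $\partial_i^2q_i=\eta(t^2Q_i')'$. For $i\ne j$ this gives
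$$\partial_i\partial_jS=\eta^2\!\int(d_0-d_1)g_ig_j+O(n\eta^3),\qquad \partial_jP_i=\eta^2\!\int d_0(Q_i-g_i)g_j+O(n\eta^3).$$

**Step 5: Off-diagonal entries.** By (10), for $i\ne j$,
$$2A_{ij}=\eta^2\int\big[(3d_0-d_1)g_ig_j-d_0(Q_ig_j+Q_jg_i)\big]dt+O(n\eta^3).$$

Setting $\mu=0$ changes the integral by $O(n\eta)$. For $\mu=0$, the integrand agrees with that of $\kappa(c)$ outside $(c,5)$. On $(c,5)$ it equals
$$-\big(16/t-\delta tb_i'\big)\big(16/t-\delta tb_j'\big).$$
The terms linear in $\delta$ integrate to zero, so the integral is $\kappa(c)+\delta^2D_{ij}$. With $\rho=\eta^2\delta^2/2$, we obtain
$$A_{ij}=\rho D_{ij}+O(n\eta^3).$$

**Step 6: Diagonal entries.** Let $\pi_j(t)$ be the probability, at $y=0$, that exactly one bidder other than $j$ exceeds $t$. It vanishes below $4c/5$ and equals $d_1(t)+O(n\eta)$ elsewhere. By (10),
$$A_{jj}=\frac\eta2\int\pi_j\,(t^2Q_j')'\,dt+\sum_{i\ne j}\partial_jP_i(0).$$

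The three parts of $Q_j$ satisfy
$$\int d_1(t^2Q')'=0,\qquad\int d_1(t^2b_j')'=0,\qquad\int d_1(t^2h')'=2 .$$
The first identity holds because $t^2Q'=-16$ on the support of $d_1$. The second holds because $d_1=1$ on the support of $b_j$. The third follows by parts from $d_1=6-t$ on $[5,6]$.

Hence the value $A^0_{jj}$ of $A_{jj}$ at $\mu=0$ is $O(n\eta^2)$. Introducing $\mu$ changes $\pi_j$ by $O(n\eta\|\mu\|_\infty)$ and each $\partial_jP_i(0)$, for $i\ne j$, by $O(\eta^2\|\mu\|_\infty)$. Therefore
$$A_{jj}=A^0_{jj}+\eta\mu_j+O(n\eta^2\|\mu\|_\infty).$$

By numerical integration, choose a rational $\mu_j$ within $\eta^2$ of $(\rho D_{jj}-A^0_{jj})/\eta$. Then $\mu_j=O(n\eta)$, as assumed in Step 3, and $A_{jj}=\rho D_{jj}+O(n^2\eta^3)$.

Every entry thus has error $O(n^2\eta^3)=O(\rho/(Cn^2))$. This is at most $\rho/(8n^2)$ for large $C$, which proves item 1. $\square$
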